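# A Short Convergence Proof for Semi-Supervised Cross-Domain Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaptDICE (Chu et al., 2026) performs cross-domain imitation learning by mixing a transferred density ratio with one learned in the target domain. Its main theorem bounds the error of this mixture. The existing proof passes through a convergence theorem for loss values and an assumed quadratic growth condition. We give a self-contained proof that needs neither. Evaluating a vector at its largest and smallest entries shows that the loss is flat only along constant shifts, so each gradient step contracts the error. This yields the full theorem for every admissible learning rate. Under the growth condition of the original proof, it also yields a smaller constant.

## 1 Introduction

Cross-domain imitation learning (CDIL) uses demonstrations from a source domain to compensate for scarce expert data in a target domain. Chu et al. (2026) introduce a semi-supervised version of this problem and solve it with AdaptDICE, which weights behavior cloning by a mixture of two density ratios. Their Theorem 1 shows that the target-domain part of the error decays as $O(1/\sqrt t)$, and that a suitable mixing weight does as well as the better of the two ratios.

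Their proof, the only one we know, has three stages. (1) It establishes *three properties of the loss*: convexity by citing Kim et al. (2022), smoothness by a trace estimate, and orthogonality of the gradient to constants by a separate calculation. (2) It obtains *convergence of loss values* from Theorem 3.3 of Bubeck (2015). (3) It deduces *convergence of iterates* by assuming quadratic growth.

In this paper, we work with the iterates directly. The argument has two components:

- **A sign test.** If a nonzero vector sums to zero, its temporal difference is negative where the vector is largest and positive where it is smallest. The Hessian of the loss measures the variance of this temporal difference, so it is positive in all such directions.
- **A linear error recursion.** A gradient step multiplies the error by $I-\eta M$, where $M$ is an average of Hessians. The error sums to zero, so the step contracts it.

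The whole proof consists of one short lemma (Appendix A) and this recursion (Appendix B). It uses only calculus and linear algebra, removes the growth assumption, and shows that the convergence is in fact geometric.

## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

The target domain is a Markov decision process $(\mathcal S,\mathcal A,P,\mu,\gamma)$ with finite state and action spaces, transition kernel $P$, initial distribution $\mu$ and discount factor $\gamma\in[0,1)$. The source domain may have different states, actions and dynamics. It enters the analysis only through a fixed density ratio $w_{\rm src}$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector in $\mathbb R^{\mathcal S}$, and $\mathbf e_s$ for the basis vector of state $s$. Define
$$
\ell_{s,a}:=\gamma P(\cdot\mid s,a)-\mathbf e_s,\qquad\text{so that}\qquad \|\ell_{s,a}\|\le 1+\gamma,\qquad \ell_{s,a}^\top\mathbf 1=\gamma-1. \tag{1}
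$$

### 2.2 Regularized Distribution Matching

Fix a data distribution $d^{\rm U}$ on $\mathcal S\times\mathcal A$, a pseudo reward $r:\mathcal S\times\mathcal A\to\mathbb R$ and a coefficient $\alpha\ge0$. A pseudo value function $\nu\in\mathbb R^{\mathcal S}$ determines a density ratio and the DemoDICE loss (Kim et al., 2022):
$$
w_\nu(s,a):=\exp\Big(\frac{r(s,a)+\ell_{s,a}^\top\nu}{1+\alpha}\Big),\qquad
L(\nu):=(1-\gamma)\mu^\top\nu+(1+\alpha)\log\mathbb E_{d^{\rm U}}[w_\nu]. \tag{2}
$$

As in Appendix B of Chu et al. (2026), $d^{\rm U}(s,a)>0$ for all $(s,a)$, and $L$ has a minimizer. By (1), $L$ is invariant under $\nu\mapsto\nu+C\mathbf 1$. Hence the line $S^*$ through a minimizer in direction $\mathbf 1$ consists of minimizers.

Let $L_f>0$ be any Lipschitz constant of $\nabla L$, so that $\nabla^2L\preceq L_fI$. One valid choice is the value $(1+\gamma)^2/(1+\alpha)$ used by Chu et al. (see Appendix A).

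## 3 Methodology

This section recalls the relevant updates of AdaptDICE, states the theorem, and then examines its constant.

### 3.1 The AdaptDICE Algorithm

As in the original analysis, the pseudo value function follows exact gradient descent on $L$:
$$
\nu^{(t+1)}=\nu^{(t)}-\eta\nabla L(\nu^{(t)}),\qquad w^{(t)}_{\rm tar}:=w_{\nu^{(t)}}.
$$
The algorithm also learns state and action mappings $G^{(t)},H^{(t)}$ into the source domain. These may be arbitrary here. Given a weight $\beta(t)\in[0,1]$, it forms
$$
w^{(t)}_{\rm src}(s,a):=w_{\rm src}\big(G^{(t)}(s),H^{(t)}(s,a)\big),\qquad
w^{(t)}_{\rm cross}:=\beta(t)\,w^{(t)}_{\rm src}+(1-\beta(t))\,w^{(t)}_{\rm tar}. \tag{3}
$$

### 3.2 Convergence Analysis

Let $\nu^*$ be the orthogonal projection of $\nu^{(0)}$ onto $S^*$, and set
$$
w^*_{\rm tar}:=w_{\nu^*},\qquad R:=\|\nu^{(0)}-\nu^*\|.
$$
For $i\in\{{\rm src},{\rm tar}\}$, the pointwise and expected errors are
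$$
\Delta w_i^{(t)}(s,a):=\big|w_i^{(t)}(s,a)-w^*_{\rm tar}(s,a)\big|,\qquad
\Delta\bar w_i^{(t)}:=\mathbb E_{(s,a)\sim\mathcal D_{\rm tar}}\big[\Delta w_i^{(t)}(s,a)\big],
$$
where $\mathcal D_{\rm tar}$ is the target-domain data.

Parts (a) and (b) below are Theorem 1 of Chu et al. (2026). Part (c) recovers the explicit constant from their appendix. The proof is in Appendix B.

**Theorem 1** [Error of the Cross-Domain Density Ratio]. *Let $0<\eta\le1/L_f$.*

*(a) There is $\kappa>0$, depending only on $L$ and $R$, such that for all $t\ge1$ and all $(s,a)$,*
$$
\big|w^{(t)}_{\rm cross}(s,a)-w^*_{\rm tar}(s,a)\big|\le\beta(t)\,\Delta w^{(t)}_{\rm src}(s,a)+(1-\beta(t))\,C_w\,w^*_{\rm tar}(s,a)\exp\Big(\frac{C_wR}{\sqrt t}\Big)\frac{R}{\sqrt t}, \tag{4}
$$
*where*
$$
C_w:=\frac{1+\gamma}{(1+\alpha)\sqrt{\eta\kappa}}.
$$

*(b) If $\beta(t)=0$ when $\Delta\bar w^{(t)}_{\rm tar}\le\Delta\bar w^{(t)}_{\rm src}$, and $\beta(t)=1$ otherwise, then*
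$$
\mathbb E_{(s,a)\sim\mathcal D_{\rm tar}}\big|w^{(t)}_{\rm cross}(s,a)-w^*_{\rm tar}(s,a)\big|=\min\big(\Delta\bar w^{(t)}_{\rm src},\Delta\bar w^{(t)}_{\rm tar}\big).
$$

*(c) One may take $\kappa=c/2$ in (a) whenever $c>0$ satisfies*
$$
L(\nu^{(t)})-L(\nu^*)\ge\frac c2\,\|\nu^{(t)}-\nu^*\|^2\qquad\text{for all }t\ge0. \tag{5}
$$

**Remark.** The original proof takes $\eta=1/L_f$, relies on (5), and arrives at the constant
$$
\frac{2(1+\gamma)\sqrt{L_f}}{(1+\alpha)\sqrt c}.
$$
Part (c) gives the same expression with $\sqrt2$ in place of $2$. The right side of (4) increases with $C_w$, so the original bound follows with its original constant. Parts (a) and (b) do not assume (5).

### 3.3 Dependence of the Constant $C_w$

Our constant depends on $R$ and $\eta$. The original constant also depends on $R$, through $c$. Indeed, $\|\nabla L\|\le2$ everywhere (Appendix C), so (5) at $t=0$ forces $c\le4/R$ when $R>0$. In particular, if $|\mathcal S|\ge2$, no single growth constant is valid on all of $\mathbb R^{\mathcal S}$.

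The next result shows that no proof can avoid this dependence. It is not needed for Theorem 1 and is proved in Appendix C.

**Proposition 1** [Size of the Constant]. *Let $|\mathcal S|\ge2$ and $0<\eta\le1/L_f$.*

*(a) Theorem 1(a) holds with $\kappa=\lambda_*/(1+4R)$, where $\lambda_*$ is the smallest nonzero eigenvalue of $\nabla^2L(\nu^*)$.*

*(b) Suppose $R\ge4\eta$, and (4) holds for all $t\ge1$ and all $(s,a)$ with $\beta\equiv0$ and a constant $C\ge0$ in place of $C_w$. Then*
$$
C\ge\frac{1-\gamma}{8|\mathcal S|(1+\alpha)}\sqrt{\Big\lfloor\frac R{4\eta}\Big\rfloor}.
$$

Thus, for a fixed loss and $R\ge\max(1,4\eta)$, the best constant has order $\sqrt{R/\eta}$, and our argument attains this order.

## 4 Related Work

**Distribution Correction Estimation.** The loss (2) is due to Kim et al. (2022). AdaptDICE, its theorem, and the choice of $\nu^*$ as a projection are due to Chu et al. (2026). Our concluding triangle inequality and the argument for part (b) are theirs. They also compute the Hessian as a covariance, but use it only for an upper bound. Our simplification comes from reading a lower bound off the same formula.

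**Log-Sum-Exp Objectives.** Pacchiano et al. (2021) prove sublinear rates for first-order methods on the dual of relative entropy policy search, which has the same form as (2). Podlipnova et al. (2026) study the derivatives of such duals for general entropy-regularized linear programs. It is classical that a log-partition function has a positive definite Hessian when no nonzero combination of its features is constant (Wainwright and Jordan, 2008). Lemma 1 checks this condition on $\mathbf 1^\perp$ by the familiar maximum principle for discounted Markov chains. The Hessian comparison in Proposition 1(a) follows an idea of Bach (2010).

**Linear Convergence of Gradient Descent.** Writing a gradient step through an averaged Hessian is a textbook device (Polyak, 1987; see also the second proof of Theorem 3.6 in Garrigos and Gower, 2023). Inequality (8) below is a restricted secant inequality (Zhang and Yin, 2013). Necoara et al. (2019) prove linear convergence for smooth convex functions with quadratic growth. Their theorem could replace Bubeck's in the original argument, but the resulting proof would still import a convergence theorem and still need the growth condition as an input. We claim none of these general tools as new.

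## 5 Conclusion

The convergence theorem for AdaptDICE follows from a sign test on temporal differences and a one-step contraction. No growth assumption or external convergence theorem is required. Like the original analysis, ours concerns tabular pseudo value functions and exact gradients. It does not cover resampled minibatches or neural parameterizations.

# Appendices

## A Supporting Lemma

**Lemma 1** (Curvature of the DemoDICE Loss). *For every $\nu$, the matrix $\nabla^2L(\nu)$ is positive semidefinite, annihilates $\mathbf 1$, and is positive definite on $\mathbf 1^\perp$.*

*Proof.* Let $p_\nu$ be the probability distribution on $\mathcal S\times\mathcal A$ proportional to $d^{\rm U}w_\nu$. Differentiating (2) twice gives
$$
\nabla L(\nu)=(1-\gamma)\mu+\mathbb E_{p_\nu}[\ell_{s,a}],\qquad
v^\top\nabla^2L(\nu)\,v=\frac{\operatorname{Var}_{p_\nu}(\ell_{s,a}^\top v)}{1+\alpha}. \tag{6}
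$$
So the Hessian is positive semidefinite. It annihilates $\mathbf 1$ because $\ell_{s,a}^\top\mathbf 1$ is constant.

Now let $0\ne v\perp\mathbf 1$, so that $\max v>0>\min v$. If $s_+$ and $s_-$ attain the maximum and the minimum, then for any action $a$,
$$
\ell_{s_+,a}^\top v\le(\gamma-1)\max v<0<(\gamma-1)\min v\le\ell_{s_-,a}^\top v. \tag{7}
$$
Both pairs have positive probability under $p_\nu$, so the variance in (6) is positive. ∎

By (1), the variance in (6) is at most $(1+\gamma)^2\|v\|^2$. This confirms that $(1+\gamma)^2/(1+\alpha)$ is a valid value of $L_f$.

## B Convergence of AdaptDICE

*Proof of Theorem 1.* **(a)** If $R=0$, then $\nu^{(t)}=\nu^*$ for all $t$, and (4) holds for any $\kappa>0$. Otherwise, set
$$
\kappa:=\min\big\{v^\top\nabla^2L(\nu)\,v\;:\;\|\nu-\nu^*\|\le R,\ v\perp\mathbf 1,\ \|v\|=1\big\}.
$$
This is positive by Lemma 1 and compactness. By shift invariance, it depends only on $L$ and $R$.

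Let $x_t:=\nu^{(t)}-\nu^*$, so that $x_0\perp\mathbf 1$ and $\|x_0\|=R$. Since $\nabla L(\nu^*)=0$, the fundamental theorem of calculus gives
$$
x_{t+1}=(I-\eta M_t)\,x_t,\qquad M_t:=\int_0^1\nabla^2L(\nu^*+\theta x_t)\,d\theta .
$$
By Lemma 1 and $\eta L_f\le1$, the symmetric matrix $I-\eta M_t$ fixes $\mathbf 1$ and has eigenvalues in $[0,1]$. Hence $x_t\perp\mathbf 1$ and $\|x_t\|\le R$ for all $t$. The definition of $\kappa$ therefore gives
$$
x_t^\top M_tx_t\ge\kappa\|x_t\|^2. \tag{8}
$$
The eigenvalue bound also gives $(I-\eta M_t)^2\preceq I-\eta M_t$, so
$$
\|x_{t+1}\|^2\le x_t^\top(I-\eta M_t)x_t\le(1-\eta\kappa)\|x_t\|^2\le e^{-\eta\kappa}\|x_t\|^2.
$$
Iterating and using $e^{-y}\le1/y$ for $y>0$, we obtain
$$
\|x_t\|\le e^{-\eta\kappa t/2}R\le\frac{R}{\sqrt{\eta\kappa t}}. \tag{9}
$$

By (2), $w^{(t)}_{\rm tar}(s,a)=w^*_{\rm tar}(s,a)\,e^{u}$ with $u:=\ell_{s,a}^\top x_t/(1+\alpha)$. By (1) and (9), $|u|\le C_wR/\sqrt t$. Since $|e^u-1|\le|u|e^{|u|}$,
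$$
\Delta w^{(t)}_{\rm tar}(s,a)\le w^*_{\rm tar}(s,a)\,\frac{C_wR}{\sqrt t}\exp\Big(\frac{C_wR}{\sqrt t}\Big).
$$
The triangle inequality applied to (3) now gives (4).

**(b)** With this choice of $\beta(t)$, the ratio $w^{(t)}_{\rm cross}$ equals whichever of $w^{(t)}_{\rm src}$ and $w^{(t)}_{\rm tar}$ has the smaller expected error.

**(c)** The proof of (a) works for any $\kappa>0$ satisfying (8) for all $t$. Under (5), Taylor's formula gives
$$
\frac c2\|x_t\|^2\le L(\nu^{(t)})-L(\nu^*)=\int_0^1(1-\theta)\,x_t^\top\nabla^2L(\nu^*+\theta x_t)\,x_t\,d\theta\le x_t^\top M_tx_t,
$$
which is (8) with $\kappa=c/2$. ∎

Positivity of $d^{\rm U}$ served only to show that $\kappa>0$. If (5) is assumed, the proof therefore also covers data distributions without full support.

## C Bounds on the Constant $C_w$

We keep the notation of Appendix B. By (1) and (6), $\|\nabla L\|\le(1-\gamma)+(1+\gamma)=2$ everywhere.

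*Proof of Proposition 1.* **(a)** We may assume $R>0$. Since $|\ell_{s,a}^\top x_t|/(1+\alpha)\le2R$, we have $p_{\nu^*+\theta x_t}\ge e^{-4R\theta}p_{\nu^*}$ pointwise for $\theta\in[0,1]$. The same comparison holds for variances, because $\operatorname{Var}_p(X)=\min_b\mathbb E_p[(X-b)^2]$. Using (6), Lemma 1 and $x_t\perp\mathbf 1$, we get
$$
x_t^\top M_tx_t\ge\lambda_*\|x_t\|^2\int_0^1e^{-4R\theta}\,d\theta=\lambda_*\|x_t\|^2\,\frac{1-e^{-4R}}{4R}\ge\frac{\lambda_*}{1+4R}\|x_t\|^2 .
$$
The last step uses $e^{4R}\ge1+4R$. This is (8) with the stated $\kappa$.

**(b)** Take $t=\lfloor R/(4\eta)\rfloor\ge1$. Each step has length at most $2\eta$, so $\|x_t\|\ge R/2$. The entries of $x_t$ sum to zero, so
$$
\frac R2\le\|x_t\|_1\le2|\mathcal S|\,|\min x_t|.
$$
By (7), at a state $s_-$ where $x_t$ is smallest,
$$
u:=\frac{\ell_{s_-,a}^\top x_t}{1+\alpha}\ge\frac{(1-\gamma)R}{4|\mathcal S|(1+\alpha)}.
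$$
Put $B:=CR/\sqrt t$. At $(s_-,a)$, the assumed bound reads $e^u-1\le Be^B$. Since $B\le2\sinh B$, we have $Be^B\le e^{2B}-1$, and hence $u\le2B$. Thus $C\ge u\sqrt t/(2R)$, which gives the claim. ∎
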